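# A VISCOSITY PROJECTION METHOD WITH OPTIMAL VARIATION EXPONENT FOR SPLIT EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

We prove a quantitative strong convergence theorem for a monotone split equilibrium problem combined with the fixed point problem of countably many quasi-nonexpansive multi-valued mappings in real Hilbert spaces. We assume that the mappings are fixed-point closed, and that common solutions exist and are endpoints. The limit solves the variational inequality of $D-\tau f$, where $D$ is self-adjoint and strongly positive with coefficient $\bar\tau$, $f$ is a $\mu$-contraction and $0<\tau\mu<\bar\tau$. The method projects onto one polyhedron per step and does not use the norm of the operator coupling the two spaces. Its iterates have finite $p$-variation for
$$p=\frac{\pi}{\arccos(\tau\mu/\bar\tau)},$$
with an explicit bound that depends on the constraints only through the limit. No deterministic method that evaluates the mappings pointwise and converges on all such problems has a dimension-free bound with a smaller exponent. We also obtain variation bounds for Moudafi's viscosity method for nonexpansive mappings.

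**Keywords:** split equilibrium problem; quasi-nonexpansive multi-valued mapping; viscosity approximation; $p$-variation; fluctuation bound.

**Mathematics Subject Classification:** 47H09, 47J20, 47J25, 65K15.

## 1. INTRODUCTION

Throughout, $H$, $H_1$ and $H_2$ are real Hilbert spaces. For a nonempty closed convex set $C$, we write $P_C$ for the metric projection onto $C$, and $CB(C)$ for the nonempty closed bounded subsets of $C$, with the Hausdorff distance $\mathcal H$. The fixed point set of $T:C\to CB(C)$ is $F(T)=\{x:x\in Tx\}$. A point $v$ with $Tv=\{v\}$ is an *endpoint* of $T$.

**Definition 1.1.** A mapping $T:C\to CB(C)$ is

(i) *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\mathcal H(Tx,Tv)\le\|x-v\|$ for $x\in C$, $v\in F(T)$;

(ii) *fixed-point closed* if $x_n\to x$ and $d(x_n,Tx_n)\to0$ imply $x\in Tx$;

(iii) *demiclosed at the origin* if the implication in (ii) holds even when $x_n$ converges to $x$ only weakly.

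**Definition 1.2.** A bounded self-adjoint operator $D$ on $H$ is *strongly positive with coefficient* $\bar\tau>0$ if $\langle Dx,x\rangle\ge\bar\tau\|x\|^2$ on $H$.

**Definition 1.3.** For $p\ge1$, the *$p$-variation* of a sequence $\{x_n\}$ is
$$V_p(x_n)=\sup_{n_0<n_1<\dots<n_m}\Big(\sum_{k=1}^m\|x_{n_k}-x_{n_{k-1}}\|^p\Big)^{1/p}.$$
The sequence has *$N$ fluctuations of size $\varepsilon$* if there are indices $m_1<n_1\le m_2<\dots\le m_N<n_N$ with $\|x_{n_k}-x_{m_k}\|\ge\varepsilon$ for all $k$.

In that case $N\varepsilon^p\le V_p(x_n)^p$. A sequence of finite $p$-variation therefore converges strongly.

Following Blum and Oettli [4], we consider bifunctions $F:C\times C\to\mathbb R$ such that, for all $x,y,z\in C$:

(L1) $F(x,x)=0$;

(L2) $F(x,y)+F(y,x)\le0$;

(L3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(L4) $F(x,\cdot)$ is convex and lower semicontinuous.

Put $EP(F)=\{x\in C:F(x,y)\ge0\ \forall y\in C\}$. Let $F_1$ and $F_2$ be such bifunctions on $C\subset H_1$ and $Q\subset H_2$, and let $A:H_1\to H_2$ be bounded and linear. The split equilibrium problem [9] has the solution set
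$$\Theta=\{x\in EP(F_1):Ax\in EP(F_2)\}.$$
Given quasi-nonexpansive mappings $T_1,T_2,\dots$, put $\Gamma=\Theta\cap\bigcap_iF(T_i)$. As in the viscosity methods of Moudafi [16] and Marino and Xu [15], one point $q\in\Gamma$ is selected by
$$\langle(D-\tau f)q,q-v\rangle\le0\qquad\forall v\in\Gamma,\tag{1}$$
where $f$ is a $\mu$-contraction and $0<\tau<\bar\tau/\mu$.

Abass, Ogbuisi and Mewomo [1] approached (1) through the scheme
$$\begin{cases}u_n=T^{F_1}_{r_n}\big(x_n+\xi_nA^*(T^{F_2}_{r_n}-I)Ax_n\big),\\ y_n=\lambda_0u_n+\sum_{i\ge1}\lambda_iz_n^i,\qquad z^i_n\in T_iu_n,\\ x_{n+1}=\gamma_n\tau f(x_n)+(I-\gamma_nD)y_n.\end{cases}\tag{2}$$
Here $T^F_r$ is the resolvent of Lemma 2.1, $\gamma_n\to0$, $\sum\gamma_n=\infty$, and $\xi_n$ is computed without $\|A\|$, in the manner of López et al. [14]. Their Theorem 3.1 asserts that $x_n\to q$ when the $T_i$ have compact values and $F_2$ is upper semicontinuous in its first argument. Its proof uses that the points of $\Gamma$ are endpoints and that the $T_i$ are demiclosed at the origin. Neither property is automatic, and the assertion fails if either is simply left out (Example 4.1).

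Later, Olona et al. [17] gave an inertial shrinking projection method for a related problem with nonexpansive multi-valued mappings. Sulaver [18] determined how fast $r_n$ may vanish in viscosity iterations. These theorems identify the limit, but do not limit how often the iterates can appear to settle and then move away.

A uniform rate of convergence is impossible here (Remark 3.2), and a variation bound is a strong substitute. The model result is the bound on the 2-variation of ergodic averages due to Jones, Ostrovskii and Rosenblatt [7]. For viscosity-type methods with nonexpansive mappings, Körnlein [13] and Kohlenbach and Pinto [11] obtained rates of metastability, which in general carry less information than fluctuation bounds [12]. For $D=I$ and constant $f$, a 2-variation bound is implicit in the analysis of shrinking projections by Bauschke, Chen and Wang [3]. That argument relies on a potential function, which a general contraction does not have.

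Motivated by these works, we determine the variation exponent of problem (1), under the endpoint and closedness assumptions of Theorem 3.1.

* A projected form of (2) converges strongly to $q$ with an explicit bound on its $p$-variation, where $p=\pi/\arccos(\tau\mu/\bar\tau)$ (Theorem 3.1). Demiclosedness, compact values and upper semicontinuity of $F_2$ are not needed.
* No convergent deterministic method based on pointwise evaluations has a dimension-free bound with a smaller exponent (Theorem 3.2).
* Scheme (2) has no such bound for any exponent, even on the real line (Example 4.1).

The projection step comes from Takahashi, Takeuchi and Kubota [19]. It was combined with viscosity terms by Kimura and Nakajo [10], and its use under fixed-point closedness appears in [3]. Our contribution is the variation bound and its optimality. Compared with (2), the method needs a projection onto an intersection of $n$ half-spaces at step $n$, and an upper bound for $\|D\|$. It needs no information about $\|A\|$.

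The main tool is Lemma 2.3. The closest result we know is that of Feischl [6]: for Galerkin solutions of a uniformly inf-sup stable linear problem on nested subspaces, the sum of $N$ squared increments is $O(N^{1-\delta})$ for some $\delta>0$. Lemma 2.3 covers nonlinear contractions and nested convex sets, and its exponent is sharp.

## 2. PRELIMINARIES

We begin with two standard facts about resolvents.

**Lemma 2.1** ([5]). *Let $F$ satisfy (L1)–(L4) and let $r>0$. For each $x\in H$ there is exactly one $z=T^F_rx\in C$ such that*
$$F(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0\qquad\forall y\in C.$$
*The mapping $T_r^F$ is firmly nonexpansive, with fixed point set $EP(F)$. In particular, for $v\in EP(F)$,*
$$\langle x-z,x-v\rangle\ge\|x-z\|^2,\qquad\|z-v\|^2\le\|x-v\|^2-\|x-z\|^2.\tag{3}$$

**Lemma 2.2.** *Let $F$ satisfy (L1)–(L4) and let $\liminf r_n>0$. If $a_n\to a$ and $b_n=T^F_{r_n}a_n\to a$, then $a\in EP(F)$.*

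*Proof.* Clearly $a\in C$. For $y\in C$, (L2) gives $F(y,b_n)\le r_n^{-1}\langle y-b_n,b_n-a_n\rangle\to0$, so $F(y,a)\le0$ by (L4). With $y_t=ty+(1-t)a$, $0<t<1$, it follows that $0=F(y_t,y_t)\le tF(y_t,y)$. Now (L3) yields $F(a,y)\ge0$. □

For $\kappa\in(0,1)$ we use the notation
$$\varphi=\arccos\kappa,\qquad p=\frac\pi\varphi>2,\qquad\alpha=\frac2p,\qquad c_\kappa=\frac{14}{(1-\kappa)\sqrt{\alpha(1-\alpha)\sin\varphi}}.\tag{4}$$
The next lemma is the new ingredient. Its proof averages the hypotheses with weights taken from a fractional power of a cyclic difference operator. The integral defining that power is Balakrishnan's [2], and Step 3 refines, for this operator, Kato's sector estimate [8].

**Lemma 2.3.** *Let $g$ be a $\kappa$-contraction from a subset of $H$ into $H$. Suppose that points $z_1,\dots,z_N$ of this subset satisfy*
$$\langle z_j-g(z_j),z_j-z_k\rangle\le0\qquad\text{whenever }j<k.\tag{5}$$
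*Then*
$$\Big(\sum_{k=1}^{N-1}\|z_{k+1}-z_k\|^p\Big)^{1/p}\le c_\kappa\|z_N-g(z_N)\|.$$

*Proof.* After deleting repetitions, we may assume that $N\ge2$ and $z_k\ne z_{k+1}$ for $k<N$. Put $h_k=g(z_k)$ and $\rho=\|z_N-h_N\|$.

The mapping $I-g$ is $(1-\kappa)$-strongly monotone and $(1+\kappa)$-Lipschitz. By (5) with $k=N$, we have $(1-\kappa)\|z_j-z_N\|^2\le\rho\|z_j-z_N\|$. Hence $\|z_j-z_N\|\le\rho/(1-\kappa)$ and $\|z_j-h_j\|\le2\rho/(1-\kappa)$. For all $j,k$ we obtain
$$\langle z_j-h_j,z_j-z_k\rangle\le\langle z_j-h_j,z_N-z_k\rangle\le B:=\frac{2\rho^2}{(1-\kappa)^2}.\tag{6}$$

**Step 1: the operator.** Read indices modulo $N$ and write $\nabla v_k=v_k-v_{k+1}$. Put
$$d_k=\|\nabla z_k\|,\qquad V=\sum_{k=1}^Nd_k^p,\qquad\ell_k=\frac{d_{k-1}^p+d_k^p}{2V}.$$
Then $\ell_k>0$ and $\sum\ell_k=1$. Let $L$ be the real $N\times N$ matrix given by $(Lv)_k=\nabla v_k/\ell_k$.

Matrices act on $N$-tuples of vectors from the complexification of $H$. We give these tuples the inner product $(v,w)=\sum\ell_k\langle v_k,w_k\rangle$, linear in the first argument. Summing around the cycle gives
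$$\operatorname{Re}(Lv,v)=\tfrac12\sum_k\|\nabla v_k\|^2.\tag{7}$$

On $\mathbb C^N$, the matrix $L$ vanishes on the constants and preserves the complementary hyperplane $\sum\ell_kv_k=0$. By the scalar case of (7), its eigenvalues on that hyperplane have positive real part. Thus $R(s)=L(sI+L)^{-1}$ extends holomorphically to a neighbourhood of $\{\operatorname{Re}s\ge0\}$, and is $O(1/|s|)$ at infinity. Since $0<\alpha<1$ and $\alpha\pi/2=\varphi$, Cauchy's theorem gives
$$\Psi:=\int_0^\infty s^{\alpha-1}R(s)\,ds=e^{\mathrm i\varphi}\int_0^\infty s^{\alpha-1}R(\mathrm is)\,ds.\tag{8}$$
The matrix $\Psi$ is real.

**Step 2: the real axis.** Fix $s>0$ and put $\Pi=s(sI+L)^{-1}=I-R(s)$. The entries of $\Pi$ are nonnegative. Indeed, if $v\in\mathbb R^N$ and $(sI+L)v\ge0$, then at an index where $v$ is smallest we have $(Lv)_k\le0$, and so $v_k\ge0$.

Since $L$ annihilates constants and $\sum_k\ell_k(Lv)_k=0$ for every $v$, we also have $\sum_k\Pi_{jk}=1$ and $\sum_j\ell_j\Pi_{jk}=\ell_k$. Therefore, for real tuples $v,w$,
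$$(R(s)v,w)=\sum_{j,k}\ell_j\Pi_{jk}\langle v_j-v_k,w_j\rangle,\qquad(R(s)v,v)=\tfrac12\sum_{j,k}\ell_j\Pi_{jk}\|v_j-v_k\|^2.\tag{9}$$
Write $z=(z_k)$ and $h=(h_k)$. The second identity and the contraction property give
$$(\Psi h,h)\le\kappa^2(\Psi z,z).\tag{10}$$

For $j\ne k$, the $(j,k)$ entry of $(sI+L)\Pi=sI$ reads $s\ell_j\Pi_{jk}=\Pi_{j+1,k}-\Pi_{jk}$. Summing over $j=k+1,\dots,N$ gives $s\sum_{j>k}\ell_j\Pi_{jk}\le\Pi_{1k}$. Hence
$$\sum_{1\le k<j\le N}\ell_j\Pi_{jk}\le\min\{1,1/s\}.$$
Take $v=z$ and $w=z-h$ in (9). The terms with $j\le k$ are nonpositive by (5), and the others are controlled by (6). Thus
$$(\Psi z,z-h)\le B\int_0^\infty s^{\alpha-1}\min\{1,1/s\}\,ds=\frac B{\alpha(1-\alpha)}.\tag{11}$$

**Step 3: the imaginary axis.** Let $\zeta$ be a complex tuple, and put $u=u(s)=(\mathrm isI+L)^{-1}\zeta$ for $s>0$. Then $(R(\mathrm is)\zeta,\zeta)=(Lu,Lu)-\mathrm is(Lu,u)$. By (7) and (8),
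$$J(\zeta):=-\operatorname{Im}\big[e^{-\mathrm i\varphi}(\Psi\zeta,\zeta)\big]=\frac14\sum_k\int_0^\infty s^\alpha\big(\|\nabla u_k\|^2+\|\nabla u_{k+1}\|^2\big)\,ds.$$
Moreover,
$$\nabla\zeta_k=(\mathrm is+\ell_k^{-1})\nabla u_k-\ell_{k+1}^{-1}\nabla u_{k+1}.$$
Let $m_k=\min\{\ell_k,\ell_{k+1}\}$. For $s\le1/m_k$, the Cauchy–Schwarz inequality gives
$$\|\nabla\zeta_k\|^2\le3m_k^{-2}\big(\|\nabla u_k\|^2+\|\nabla u_{k+1}\|^2\big).$$
Restricting the $k$th integral to $(0,1/m_k)$ and using $1+\alpha<2$, we obtain
$$J(\zeta)\ge\frac1{24}\sum_km_k^{1-\alpha}\|\nabla\zeta_k\|^2.\tag{12}$$

**Step 4: comparison.** Choose $\zeta=h-\kappa e^{-\mathrm i\varphi}z$. Then
$$e^{-\mathrm i\varphi}(\Psi\zeta,\zeta)=e^{-\mathrm i\varphi}\big[(\Psi h,h)+\kappa^2(\Psi z,z)\big]-\kappa(\Psi h,z)-\kappa e^{-2\mathrm i\varphi}(\Psi z,h).$$
The four inner products on the right are real, and $\sin2\varphi=2\kappa\sin\varphi$. By (10) and (11),
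$$\begin{aligned}J(\zeta)&=\sin\varphi\,\big[(\Psi h,h)+\kappa^2(\Psi z,z)-2\kappa^2(\Psi z,h)\big]\\&\le2\kappa^2\sin\varphi\,(\Psi z,z-h)\le\frac{2\kappa^2B\sin\varphi}{\alpha(1-\alpha)}.\end{aligned}\tag{13}$$

On the other hand, the imaginary part of $\nabla\zeta_k$ has norm $\kappa d_k\sin\varphi$. Also $m_k\ge d_k^p/(2V)$ and $p(1-\alpha)+2=p$. So (12) gives
$$J(\zeta)\ge\frac{\kappa^2\sin^2\varphi}{24}\cdot\frac V{(2V)^{1-\alpha}}\ge\frac{\kappa^2\sin^2\varphi}{48}\,V^{2/p}.$$
Together with (13), this yields
$$V^{2/p}\le\frac{96B}{\alpha(1-\alpha)\sin\varphi}\le c_\kappa^2\rho^2.\qquad\square$$

## 3. MAIN RESULTS

**Theorem 3.1.** *Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, and let $A:H_1\to H_2$ be bounded and linear. Let $F_1$ and $F_2$ satisfy (L1)–(L4) on $C$ and $Q$ respectively. Let $T_i:C\to CB(C)$, $i\ge1$, be quasi-nonexpansive and fixed-point closed. Assume that $\Gamma\ne\emptyset$ and that $T_iv=\{v\}$ for all $v\in\Gamma$ and all $i$.*

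*Let $D$ be self-adjoint and strongly positive on $H_1$ with coefficient $\bar\tau$, let $f:H_1\to H_1$ be a contraction with coefficient $\mu\in(0,1)$, and let $0<\tau<\bar\tau/\mu$. Choose*

*(i) $0<\gamma\le1/\|D\|$;*

*(ii) $r_n>0$ with $\liminf r_n>0$;*

*(iii) $\lambda_i>0$ with $\sum_{i\ge0}\lambda_i=1$.*

*Starting from $x_1\in H_1$ and $C_1=H_1$, define*
$$\begin{cases}d_n=(I-T^{F_2}_{r_n})Ax_n,\\ u_n=T^{F_1}_{r_n}(x_n-\xi_nA^*d_n),\\ y_n=u_n+\sum_{i=1}^n\lambda_i(z_n^i-u_n),\\ C_{n+1}=\{v\in C_n:\|y_n-v\|\le\|x_n-v\|\},\\ x_{n+1}=P_{C_{n+1}}\big(\gamma\tau f(x_n)+(I-\gamma D)x_n\big).\end{cases}\tag{14}$$
*Here $z^i_n\in T_iu_n$ is arbitrary, $\xi_n=\|d_n\|^2/\|A^*d_n\|^2$ if $d_n\ne0$, and $\xi_n=0$ otherwise.*

*Then $\{x_n\}$ is well defined and converges strongly to the unique solution $q\in\Gamma$ of (1). Moreover, with $\kappa=\tau\mu/\bar\tau$, $p=\pi/\arccos\kappa$ and $c_\kappa$ as in (4),*
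$$V_p(x_n)\le M:=\frac2{\gamma(\bar\tau-\tau\mu)}\Big(\|x_1-q\|+\frac{2c_\kappa}{\bar\tau}\|(D-\tau f)q\|\Big).\tag{15}$$

*Proof.* Put $G=D-\tau f$ and $\eta=\bar\tau-\tau\mu$. The operator $G$ is $\eta$-strongly monotone, so (1) has at most one solution.

**Step 1: the scheme is well defined.** Let $v\in\Gamma$, and suppose that $x_n$ is defined and $\Gamma\subset C_n$. By (3), $\langle A^*d_n,x_n-v\rangle\ge\|d_n\|^2$, so $A^*d_n\ne0$ whenever $d_n\ne0$. For $w_n=x_n-\xi_nA^*d_n$ we get
$$\|w_n-v\|^2\le\|x_n-v\|^2-\|w_n-x_n\|^2,\qquad\|d_n\|\le\|A\|\,\|w_n-x_n\|.\tag{16}$$
Since $v$ is an endpoint,
$$\|z_n^i-v\|\le\mathcal H(T_iu_n,T_iv)\le\|u_n-v\|.$$
The point $y_n$ is a convex combination of $u_n,z_n^1,\dots,z_n^n$ in which $u_n$ has weight at least $\lambda_0$. Expanding $\|y_n-v\|^2$ and using (3) and (16), we obtain
$$\|w_n-x_n\|^2+\|u_n-w_n\|^2+\lambda_0\sum_{i=1}^n\lambda_i\|z_n^i-u_n\|^2\le\|x_n-v\|^2-\|y_n-v\|^2.\tag{17}$$
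Thus $\Gamma\subset C_{n+1}$. This set is closed and convex, so $x_{n+1}$ is defined.

**Step 2: the solutions on the sets $C_n$.** By (i) and self-adjointness, $\|I-\gamma D\|\le1-\gamma\bar\tau$. Hence $I-\gamma G$ is a contraction with coefficient $\sigma=1-\gamma\eta$.

Let $K=\bigcap_nC_n\supset\Gamma$. Let $q_n$ and $q$ be the fixed points of $P_{C_n}(I-\gamma G)$ and $P_K(I-\gamma G)$. They are the unique solutions of the variational inequality for $G$ on $C_n$ and on $K$. We show in Step 4 that $q\in\Gamma$. Since the sets decrease,
$$\langle Gq_j,q_j-q_k\rangle\le0\quad(j<k),\qquad\langle Gq_j,q_j-q\rangle\le0.\tag{18}$$

Give $H_1$ the equivalent inner product $\langle a,b\rangle_D=\langle Da,b\rangle$, and put $g=\tau D^{-1}f$. We have
$$\|a\|\le\bar\tau^{-1/2}\|a\|_D,\qquad\|D^{-1}a\|_D\le\bar\tau^{-1/2}\|a\|.$$
So $g$ is a $\kappa$-contraction for $\|\cdot\|_D$. Also $\langle a-g(a),b\rangle_D=\langle Ga,b\rangle$. By (18), Lemma 2.3 applies in this inner product to $q_{n_0},\dots,q_{n_m},q$ whenever $n_0<\dots<n_m$. Therefore
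$$W:=V_p(q_n)\le\bar\tau^{-1/2}c_\kappa\|D^{-1}Gq\|_D\le\frac{c_\kappa}{\bar\tau}\|Gq\|.\tag{19}$$

**Step 3: the variation of $\{x_n\}$.** Put $\delta_n=\|x_n-q_n\|$. The last line of (14) gives
$$\delta_{n+1}\le\sigma\|x_n-q_{n+1}\|\le\sigma\delta_n+\sigma\|q_{n+1}-q_n\|.$$
By Minkowski's inequality, $E_m=(\sum_{n\le m}\delta_n^p)^{1/p}$ satisfies $E_m\le\delta_1+\sigma E_m+\sigma W$. Hence $\sum\delta_n^p<\infty$, and
$$V_p(x_n)\le W+2\sup_mE_m\le W+\frac{2(\delta_1+\sigma W)}{1-\sigma}\le\frac{2(\delta_1+W)}{\gamma\eta}.$$
Since $C_1=H_1$, we have $Gq_1=0$. Thus $\|q_1-q\|\le\|Gq\|/\eta\le c_\kappa\|Gq\|/\bar\tau$. Together with (19), this proves (15).

**Step 4: the limit.** By Step 3, $\{x_n\}$ and $\{q_n\}$ converge strongly to the same point, which lies in $K$. Passing to the limit in $\langle Gq_n,q_n-v\rangle\le0$, $v\in K$, shows that this point is $q$. As $q\in C_{n+1}$, we have $\|y_n-q\|\le\|x_n-q\|\to0$.

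The right side of (17) therefore tends to zero. Hence $w_n\to q$, $u_n\to q$, and $d(u_n,T_iu_n)\to0$ for each $i$. Fixed-point closedness gives $q\in\bigcap_iF(T_i)$, and Lemma 2.2 gives $q\in EP(F_1)$.

By (16), $d_n\to0$. So $Ax_n$ and $T^{F_2}_{r_n}Ax_n$ both tend to $Aq$, and Lemma 2.2 gives $Aq\in EP(F_2)$. Thus $q\in\Gamma$. Since $\Gamma\subset K$, the point $q$ solves (1). □

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, for every $\varepsilon>0$ the sequence $\{x_n\}$ has at most $(M/\varepsilon)^p$ fluctuations of size $\varepsilon$. In particular, for any $n_0<n_1<\cdots$ there is $k\le(M/\varepsilon)^p$ such that $\|x_m-x_n\|<\varepsilon$ for all $m,n\in[n_k,n_{k+1}]$.*

**Remark 3.1.** Let $G$ be any $\eta$-strongly monotone, $L$-Lipschitz operator on $H_1$, with $L>\eta$. Then $I-\eta L^{-2}G$ is a contraction with coefficient $\sqrt{1-\eta^2/L^2}$. Take it as $f$, with $D=I$ and $\tau=\gamma=1$. Theorem 3.1 then solves the variational inequality for $G$ on $\Gamma$, with
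$$p=\frac{\pi}{\arcsin(\eta/L)}.$$
This covers operators $D-\tau f$ in which $D$ is not self-adjoint.

We turn to optimality. A *method* is a deterministic rule that knows all the data except the $T_i$. Before producing each iterate, it may evaluate the $T_i$ at finitely many adaptively chosen points. Its memory and computation are unrestricted. For single-valued mappings, both (2) and (14) are methods.

**Theorem 3.2.** *Let $\bar\tau,\tau,\mu$ and $p$ be as in Theorem 3.1, and let $N\ge1$. There are a Euclidean space $H_1$ of dimension $N+1$ and a linear $\mu$-contraction $f$ on it with the following property.*

*Take $D=\bar\tau I$, $C=H_1$, $Q=H_2$, $A=0$, $F_1=F_2=0$ and $T_i=T$ for all $i$. Suppose that a method converges to the solution $q$ of (1) for every single-valued, fixed-point closed, quasi-nonexpansive $T:H_1\to H_1$. Then for some such $T$ we have $\|q\|\le1$, while the iterates have $N$ fluctuations of size $\frac14N^{-1/p}$.*

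*Proof.* **Step 1: the geometry.** Use (4) with $\kappa=\tau\mu/\bar\tau$, and put $\theta=(1-\alpha)\pi/2$, so that $\sin\theta=\kappa$. Write $(1-w)^{1-\alpha}=\sum_{m\ge0}a_mw^m$. This series converges absolutely for $|w|\le1$, and $a_0=1$. On $E=\mathbb R^N$ consider the bilinear form
$$b(v,w)=\sum_{j\ge k}a_{j-k}v_jw_k.$$
For nonzero $\zeta\in\mathbb C^N$,
$$b(\zeta,\bar\zeta)=\frac1{2\pi}\int_0^{2\pi}(1-e^{\mathrm it})^{1-\alpha}\Big|\sum_j\zeta_je^{-\mathrm ijt}\Big|^2dt.$$
This number has positive real part and argument in $[-\theta,\theta]$, because $(1-e^{\mathrm it})^{1-\alpha}$ does for $0<t<2\pi$.

The symmetric part of $b$ is therefore positive definite, and we take it as the inner product of $E$. Then $b(v,w)=\langle(I+S)v,w\rangle$ with $S$ skew-adjoint. Taking $\zeta=v+\mathrm iw$ gives
$$2|\langle Sv,w\rangle|\le\tan\theta\,(\|v\|^2+\|w\|^2),$$
so $\|S\|\le\tan\theta$. The operator $g=I-\cos^2\theta\,(I+S)$ thus satisfies
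$$\|gv\|^2=\sin^4\theta\,\|v\|^2+\cos^4\theta\,\|Sv\|^2\le\kappa^2\|v\|^2.$$

The coordinate vectors $e_k$ have norm one. Put $\Delta=\frac12N^{-1/p}$ and, for $0\le k\le N$,
$$z_k=\Delta(e_1+\dots+e_k),\qquad K_k=z_k+\operatorname{span}\{e_{k+1},\dots,e_N\}.$$
The sets $K_k$ decrease. Since $b(z_k,e_l)=0$ for $l>k$, the point $z_k$ solves the variational inequality for $I-g$ on $K_k$.

The sum $\sum_{m<N}(N-m)a_m$ is the coefficient of $w^{N-1}$ in $(1-w)^{-1-\alpha}$. Hence
$$\|z_N\|^2=\Delta^2\prod_{j=1}^{N-1}\Big(1+\frac\alpha j\Big)\le\Delta^2(eN)^\alpha\le\frac34.\tag{20}$$

Let $H_1=E\oplus\mathbb R$ and $f(v,t)=(\bar\tau/\tau)(gv,0)$, which is a $\mu$-contraction. If $\Gamma=K_k\times\{t^*\}$, the solution of (1) is $q^{(k)}=(z_k,t^*)$.

**Step 2: the mappings.** Consider all finite runs of the method in which each evaluation at a point $(v,t)$ returns $(P_{K_j}v,\varrho)$, for some $j\in\{0,\dots,N\}$ and some rational $\varrho$. There are countably many such runs. We can therefore choose $t^*\in(0,\frac12)$ that is not the last coordinate of any point requested during or immediately after one of them.

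Choose $\chi:\mathbb R\to\mathbb R$ such that $|\chi(t)-t^*|\le\frac12|t-t^*|$ for all $t$, and $\chi(t)$ is rational for $t\ne t^*$. Say that $T$ has *level $k$* if
$$T(v,t)=\big(P_{K_{j(v,t)}}v,\chi(t)\big),\qquad j(v,t)\le k,$$
where $j(v,t)=k$ except at finitely many points, none of which has $t=t^*$.

Such a mapping is quasi-nonexpansive, with $F(T)=K_k\times\{t^*\}$. It is also fixed-point closed: the finitely many exceptional points are not fixed, and elsewhere $\|x-Tx\|\ge\frac12d(x,F(T))$. By induction on the evaluations and the choice of $t^*$, the method never evaluates such a mapping at a point with $t=t^*$.

**Step 3: the fluctuations.** Let $T^{(0)}$ have level $0$. Since the method converges, there is $n_0$ with $\|x_{n_0}-q^{(0)}\|\le\Delta/4$.

Suppose that $T^{(k)}$ and $n_k$ are given, with $k<N$. Let $T^{(k+1)}$ agree with $T^{(k)}$ at the points evaluated before $x_{n_k}$ was produced, and use $j=k+1$ elsewhere. This mapping has level $k+1$ and produces the same first $n_k$ iterates. Convergence gives $n_{k+1}>n_k$ with $\|x_{n_{k+1}}-q^{(k+1)}\|\le\Delta/4$.

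For $T=T^{(N)}$ we obtain $\|x_{n_{k+1}}-x_{n_k}\|\ge\Delta/2$ for $0\le k<N$. Finally, $\|q^{(N)}\|\le1$ by (20). □

**Remark 3.2.** On the problems of Theorem 3.2 with $\|q\|\le1$, scheme (14) with $x_1=0$ and $\gamma=1/\bar\tau$ has $M\le2(1+4c_\kappa)/(1-\kappa)$. So, for fixed $\kappa$, the best dimension-free bound on the number of fluctuations of size $\varepsilon$ has exact order $\varepsilon^{-p}$ as $\varepsilon\to0$. For $1\le r<p$, every convergent method has $V_r\ge\frac14N^{1/r-1/p}$ on one of these problems, and this is unbounded in $N$.

The index $n_0$ in the proof can be taken arbitrarily large. Hence, already for $N=1$, no method converges uniformly over the problems with $\|q\|\le1$.

## 4. APPLICATIONS AND NUMERICAL EXAMPLES

### 4.1. Application to split minimization

Let $\psi_1:C\to\mathbb R$ and $\psi_2:Q\to\mathbb R$ be convex and lower semicontinuous. The bifunctions $F_j(x,y)=\psi_j(y)-\psi_j(x)$ satisfy (L1)–(L4), and their resolvents are proximal mappings. Here $\Theta$ consists of the minimizers $x$ of $\psi_1$ for which $Ax$ minimizes $\psi_2$. Under its remaining assumptions, Theorem 3.1 gives strong convergence and the bound (15) for this problem, without any growth condition on $\psi_1$ or $\psi_2$.

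### 4.2. Application to Moudafi's method

For one single-valued nonexpansive mapping, Lemma 2.3 also applies to the classical schemes of [16], which use no half-spaces.

**Theorem 4.1.** *Let $T:C\to C$ be nonexpansive, let $v\in F(T)$, and let $f:C\to C$ be a contraction with coefficient $\mu\in(0,1)$. Put $\rho=\|v-f(v)\|$ and $p=\pi/\arccos\mu$.*

*(a) For $0<t<1$, let $\omega_t$ solve $\omega_t=tf(\omega_t)+(1-t)T\omega_t$. Then $V_p(\omega_{t_n})\le c_\mu\rho$ for every decreasing sequence $\{t_n\}\subset(0,1)$.*

*(b) Let $x_1\in C$, $t_n=(n+1)^{-1/2}$ and $x_{n+1}=t_nf(x_n)+(1-t_n)Tx_n$. Then $V_p(x_n)\le c'_\mu(\rho+\|x_1-v\|)$, where $c_\mu'$ depends only on $\mu$.*

*Proof.* (a) Put $G=I-f$, $\omega_0=v$ and $a(t)=t/(1-t)$. Then $(I-T)\omega_t=-a(t)G\omega_t$ for $0\le t<1$. For $t>s\ge0$, monotonicity of $I-T$ and of $G$ gives
$$(a(t)-a(s))\langle G\omega_t,\omega_t-\omega_s\rangle\le-a(s)\langle G\omega_t-G\omega_s,\omega_t-\omega_s\rangle\le0.$$
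So Lemma 2.3 applies to every finite subsequence of $\{\omega_{t_n}\}$ followed by $v$.

(b) The equation for $\omega_s$ gives $\|\omega_s-v\|\le\rho/(1-\mu)$, and hence $\|f(\omega_s)-T\omega_s\|\le2\rho/(1-\mu)$. Subtracting the equations for $t>s>0$ yields
$$\|\omega_t-\omega_s\|\le\beta(1-s/t),\qquad\beta=\frac{2\rho}{(1-\mu)^2}.$$
Put $\delta_n=\|x_n-\omega_{t_n}\|$. Since $t_n/t_{n+1}\le1+t_n^2$, we get
$$\delta_{n+1}\le(1-(1-\mu)t_n)\delta_n+\beta t_n^2.$$
From an index depending only on $\mu$, we have $t_n\le(1-\mu)/2$, and then
$$\frac{\delta_{n+1}}{t_{n+1}}\le\Big(1-\frac{1-\mu}2t_n\Big)\frac{\delta_n}{t_n}+2\beta t_n.$$
Thus $\delta_n\le c(\rho+\|x_1-v\|)t_n$ for all $n$, with $c$ depending only on $\mu$. As $p>2$, we have $\sum t_n^p<\infty$. The claim follows from (a) and $V_p(x_n)\le V_p(\omega_{t_n})+2(\sum\delta_n^p)^{1/p}$. □

### 4.3. Numerical examples

**Example 4.1.** Take $H_1=H_2=Q=\mathbb R$, $C=[0,1]$, $A=0$, $F_1=F_2=0$, $D=I$, $f=0$, $T_i=T$ and $x_1=0$. Fix any $\gamma_n\in(0,1)$ with $\gamma_n\to0$ and $\sum\gamma_n=\infty$. For single-valued $T$, scheme (2) becomes
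$$x_{n+1}=(1-\gamma_n)\big(\lambda_0x_n+(1-\lambda_0)Tx_n\big).$$
Every $T:C\to C$ with $T1=1$ and $Tx>x$ for $x<1$ is quasi-nonexpansive, and has $q=1$.

We choose the values $Tx_n\in(x_n,1)$ one at a time, avoiding the finitely many choices that would repeat an iterate. We use two rules.

* If $Tx_n<x_n+\gamma_n^2$, then $x_{n+1}\le(1-\gamma_n)x_n+\gamma_n^2$. Following this rule forever would give $x_n\to0$.
* If $Tx_n>1-\gamma_n$, then $1-x_{n+1}\le\lambda_0(1-x_n)+2\gamma_n$. Following this rule forever would give $x_n\to1$.

By alternating the rules, we make the iterates cross $[\frac14,\frac34]$ any prescribed number of times in finitely many steps. Linear interpolation of the chosen values and of $T1=1$ then gives a continuous quasi-nonexpansive $T$. So (2) can have arbitrarily many fluctuations of size $\frac12$, although the constant $M$ in (15) is the same for all these problems.

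The same data show that the closedness and endpoint assumptions cannot be omitted for (2). If we follow the first rule forever and put $Tx=1$ at all other points, then $T$ is quasi-nonexpansive but $x_n\to0\ne q$. If instead $Tx=C$ for all $x$ and $z_n^i=1$, then $T$ is demiclosed at the origin and $q=0$, but $x_n\to1$.

**Example 4.2.** The optimal exponent increases from $2$ to $\infty$ as $\tau$ runs through the admissible interval $(0,\bar\tau/\mu)$.

| $\tau\mu/\bar\tau$ | $1/3$ | $1/2$ | $1/\sqrt2$ | $\sqrt3/2$ | $0.99$ |
|---|---|---|---|---|---|
| $p$ | $\approx2.55$ | $3$ | $4$ | $6$ | $\approx22.2$ |

For $\tau\mu/\bar\tau=1/2$, consider the points $z_0,\dots,z_N$ of Theorem 3.2. Their squared increments sum to $2.5$ for $N=10^3$ and to $25$ for $N=10^6$, although $\|z_N-z_0\|^2\approx0.277$ in both cases by (20). Their cubed increments sum to $1/8$ for every $N$.
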